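\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\journal{arXiv}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\PP}{\mathbb P}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\prf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{The exact coverage bound for two-sample empirical likelihood with equal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tsao (2004) studied the largest coverage that a one-sample empirical likelihood region can have, and Wu and Tsao (2013) observed that the two-sample region is also confined to a bounded domain. We determine the two-sample bound for equal sample sizes $n$ in every dimension $d$. Over all pairs of populations, it is the probability that a random arrangement of $n$ zeros and $n$ ones has at least $d+2$ runs.
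\end{abstract}

\end{frontmatter}

\section{Introduction}

The two-sample empirical likelihood for a difference of means (Jing, 1995; Liu et al., 2008; see also Owen, 2001) vanishes outside the difference of the convex hulls of the two samples. Wu and Tsao (2013) identified this restriction as a principal source of undercoverage and removed it with their extended empirical likelihood (EEL). This raises a finite-sample question. How much coverage can the original empirical likelihood (OEL) deliver without an extension, given the most favourable populations and any calibration?

For one sample the answer is known. Wendel (1962) computed the probability that the convex hull of a symmetric sample contains the centre of symmetry. Tsao (2004) proved that this is the least upper bound on coverage in dimensions one and two, conjectured the same in all dimensions, and suggested seeking such bounds for other classes of regions. The conjectured inequality follows from the continuous upper bound theorem of Wagner and Welzl (2001); see also Hayakawa et al. (2023). These results need identically distributed observations, so they do not apply to two samples of fixed sizes. For two samples, Rogers (1978) studied the probability of disjoint hulls for a common population in the plane, and Kuchelmeister (2024) gave separability formulas for Gaussian data with random labels. The closest extremal result we know is due to Sharir and Welzl (2003). They showed that convex position minimizes the number of halving triangles in $\mathbb R^3$ and related this to the generalized lower bound theorem for polytopes.

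In this paper, we answer the question for equal sample sizes, for every $n$ and $d$ and with no relation assumed between the populations. The least upper bound is a tail probability of the runs distribution of Wald and Wolfowitz (1940). Equivalently, we find the smallest possible probability that two samples of equal size are linearly separable. This is the fixed-design counterpart of the theorems of Wendel (1962), Cover (1965) and Wagner and Welzl (2001). For unequal sample sizes we obtain bounds but not the exact value.

The proof is a dimension count over a field of characteristic two. It uses the anisotropy method of Papadakis and Petrotou (2020); see also Karu and Xiao (2023) and, for its relation to the Frobenius map, Adiprasito et al. (2026). Labelling points by field elements with Lagrange weights, and then counting polynomials, also appears in the proof of the Harary--Hill conjecture (OpenAI, 2026; Balko, 2026). The topological step is Borsuk's odd mapping theorem for a deleted join (see Matou\v sek, 2003). What we add is a linear-algebraic coupling of the two populations, and a variety on which these tools produce exactly the runs distribution.

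\section{Two-sample empirical likelihood}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from the distributions of $X,Y\in\mathbb R^d$, where $d\geq1$. When the means exist, put $\theta_0=EY-EX$. The OEL log-likelihood ratio is
\[
l(\theta)=-2\sup\Big\{\sum_i\log(mp_i)+\sum_j\log(nq_j):\ \sum_jq_jY_j-\sum_ip_iX_i=\theta\Big\},
\]
where $p$ and $q$ range over probability vectors and $\sup\emptyset=-\infty$. Write
\[
D=\conv\{Y_1,\dots,Y_n\}-\conv\{X_1,\dots,X_m\},
\]
and let $\Theta_n$ be the interior of $D$. Then $l$ is finite on $\Theta_n$ and infinite outside $D$. A point $\theta$ lies outside $\Theta_n$ exactly when some hyperplane weakly separates the points $X_i+\theta$ from the points $Y_j$. We will use one condition:

\medskip
\noindent{\em C.} Neither $X$ nor $Y$ gives positive probability to a hyperplane.
\medskip

\noindent Under ($C$), a fixed $\theta$ is almost surely not on the boundary of $D$. Indeed, if it were, the hulls of the $X_i+\theta$ and of the $Y_j$ would meet inside a weakly separating hyperplane. But almost surely the sample points on any one hyperplane are affinely independent. Hence, for every finite cutoff $\hat c$, which may depend on the data,
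\begin{equation}
P\{l(\theta_0)\leq\hat c\}\ \leq\ P(\theta_0\in\Theta_n)\ =\ \lim_{c\to\infty}P\{l(\theta_0)\leq c\}. \label{hull}
\end{equation}
This covers the chi-square calibration, the Bartlett corrected empirical likelihood (BEL), and bootstrap calibrations with finite cutoffs. Let $B(m,n,d)$ be the supremum of the coverage probability in (\ref{hull}) over all finite cutoffs and all populations with finite means that satisfy ($C$).

\section{The least upper bound on two-sample coverage}

Let $R_n$ be the number of runs in a uniformly random arrangement of $n$ zeros and $n$ ones. The number of arrangements with exactly $j+2$ runs is $2\nu_j$, where
\[
\nu_j=\binom{n-1}{\lceil j/2\rceil}\binom{n-1}{\lfloor j/2\rfloor}.
\]
Define
\begin{equation}
b(n,d)=P(R_n\geq d+2)=1-2\binom{2n}{n}^{-1}\sum_{j=0}^{d-1}\nu_j. \label{bound}
\end{equation}
Lemma 1 shows how runs enter the problem.

\stm{Lemma 1}{Let $m=n$, and let $X$ and $Y-\theta_0$ both be distributed as $(Z,Z^2,\dots,Z^d)^T$ with $Z$ uniform on $(0,1)$. Then $P(\theta_0\in\Theta_n)=b(n,d)$.}

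\prf Condition ($C$) holds, so it suffices to compute $P(\theta_0\notin D)$. This event occurs exactly when some polynomial of degree at most $d$ is positive at the $Z$-values of one sample and negative at those of the other. Such a polynomial exists if and only if the sample labels, ordered by $Z$, change at most $d$ times. All orderings are equally likely.\eop

Our main result says that no pair of populations does better. We first state it for arbitrary random vectors.

\stm{Theorem 1}{Let $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_n$ be independent random samples from any two distributions on $\mathbb R^{d+1}$. Then
\begin{equation}
P\big(\exists\, w\neq0:\ w^T\xi_i\geq0 \mbox{ and } w^T\zeta_i\geq0 \mbox{ for all } i\big)\ \geq\ P(R_n\leq d+1). \label{main}
\end{equation}}

The proof is in the Appendix. Theorem 1 gives the exact coverage bound.

\stm{Theorem 2}{Let $m=n$. For any two populations on $\mathbb R^d$ and any fixed $\theta$, we have $P(\theta\in\Theta_n)\leq b(n,d)$. Moreover,
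\[
B(n,n,d)=b(n,d).
\]}

\prf Apply Theorem 1 with $\xi_i=(X_i+\theta,1)$ and $\zeta_i=-(Y_i,1)$. The first $d$ coordinates of a vector $w$ as in (\ref{main}) cannot all vanish, since the last would then vanish too. So $w$ defines a weakly separating hyperplane, and $\theta\notin\Theta_n$. The second statement follows from (\ref{hull}) and Lemma 1.\eop

The population in Lemma 1 is bounded, has a nonsingular covariance matrix, and satisfies Cram\'er's condition by van der Corput's lemma. The bound therefore remains sharp under the conditions used for Bartlett correction. In the language of classification, Theorem 2 says that under ($C$) two samples of size $n$ are strictly linearly separable with probability at least $P(R_n\leq d+1)$, and that this value is attained.

Theorem 3 describes unequal sample sizes and large samples. Here $\Phi$ is the standard normal distribution function.

\stm{Theorem 3}{If $m\geq n$, then $b(n,d)\leq B(m,n,d)\leq b(m,d)$. If also $n\to\infty$ and $m-n=o(n^{1/2})$, then
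\[
\sup_{d\geq1}\Big|B(m,n,d)-\Phi\Big\{\frac{n-d}{(n/2)^{1/2}}\Big\}\Big|\longrightarrow0.
\]}

\prf Adding observations can only enlarge $D$, so the inequalities follow from Lemma 1 and Theorem 2. The variable $R_n$ is asymptotically normal with mean $n+1$ and variance $n(n-1)/(2n-1)$ (Wald and Wolfowitz, 1940), and the convergence of distribution functions is uniform.\eop

The runs formula does not extend to $m\neq n$. Take $m=3$, $n=1$ and $d=1$. The probability of at least three runs is $1/2$. But if $X$ is standard normal and $Y$ is centred normal with variance tending to zero, then $P(\theta_0\in\Theta_n)\to3/4$.

\section{Numerical examples}

Table 1 gives values of (\ref{bound}), rounded to four decimals. No simulation is involved.

\begin{table}[htpb]
\begin{center}
{\bf\footnotesize Table 1: Least upper bound $b(n,d)$ on the coverage of OEL and BEL regions}\\[0.1in]
{\footnotesize
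\begin{tabular}{l c c c c c c}\hline
 & $d=2$ & $d=4$ & $d=6$ & $d=8$ & $d=10$ & $d=12$\\ \hline
$m=n=5$  & 0.9603 & 0.6429 & 0.1667 & 0.0079 & 0 & 0\\
$m=n=10$ & 0.9999 & 0.9955 & 0.9487 & 0.7578 & 0.4141 & 0.1276\\
$m=n=15$ & 1.0000 & 1.0000 & 0.9994 & 0.9930 & 0.9543 & 0.8251\\ \hline
\end{tabular}}
\end{center}
\end{table}

\noindent{\bf Example 1:} For $m=n=10$ and $d=6$, no finite calibration reaches 95\% coverage for any populations satisfying ($C$). Treating the 20 vectors in the proof of Theorem 2 as one sample in $\mathbb R^7$ would give Wendel's value 0.9165. This is below 0.9487, so it is not a valid two-sample bound.

\medskip
\noindent{\bf Example 2:} For $d=1,2,5$ and $10$, the smallest common sample sizes at which 95\% coverage is possible are $4$, $5$, $9$ and $15$, respectively.

\medskip
We make two observations. (1) Since $R_n$ is symmetric about $n+1$, coverage is below one half whenever $d\geq n$. (2) At the bivariate settings with $m=n\geq10$ simulated by Wu and Tsao (2013), the bound is essentially one, so the undercoverage seen there is not forced by $n$ and $d$ alone.

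To conclude, when the nominal level exceeds $b(n,d)$, no correction of the cutoff can attain it. The region must then be allowed to leave $D$, as the EEL region is.

\section*{Appendix: Proof of Theorem 1}

The notation below is local to the Appendix. Put $N=2n$ and $[M]=\{1,\dots,M\}$. We use standard facts on coherent cohomology, including Serre duality, from Hartshorne (1977, Chapter III).

After a reduction to finite populations, each separable pair of samples imposes one linear condition on a linear map $\Lambda$. Lemma 6 shows that these conditions, with a known number of further ones, force $\Lambda$ to vanish on a space $\cU_d$. Lemma 3 shows that $\cU_d$ is large. Hence there must be many separable pairs.

\subsection*{A.1. Reduction and a bilinear form}

If $d\geq 2n-1$, choose $w\neq0$ orthogonal to all but one of the $2n$ vectors. Then $w$ or $-w$ satisfies the inequalities in (\ref{main}). So assume $1\leq d\leq2n-2$.

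The event in (\ref{main}) is closed, and every distribution is a weak limit of empirical distributions. By the portmanteau theorem we may assume that the two distributions are uniform on lists $\xi^1,\dots,\xi^M$ and $\zeta^1,\dots,\zeta^M$, with repetitions allowed. Let $p_0$ be the left side of (\ref{main}).

Choose an antipodally symmetric triangulation $\Sigma$ of the unit sphere in $\mathbb R^{d+1}$ in which all the sets $\{w^T\xi^i\geq0\}$ and $\{w^T\zeta^i\geq0\}$ are subcomplexes. We include the empty simplex in $\Sigma$, and write $|\sigma|$ for the number of vertices of $\sigma$. Put
\[
I(\sigma)=\{i: w^T\xi^i\geq0\mbox{ on }\sigma\},\qquad J(\sigma)=\{i: w^T\zeta^i\geq0\mbox{ on }\sigma\}.
\]
These sets decrease as $\sigma$ grows, and
\begin{equation}
I(\sigma)\cup I(-\sigma)=J(\sigma)\cup J(-\sigma)=[M]. \label{cover}
\end{equation}
For $A\subset[N]$ and $\mathbf i\in[M]^N$, call $(A,\mathbf i)$ {\em separable} if some nonempty $\sigma$ has $i_a\in I(\sigma)$ for all $a\in A$ and $i_a\in J(\sigma)$ for all $a\notin A$. There are exactly $\binom Nn M^Np_0$ separable pairs with $|A|=n$.

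Let $K$ be the field of rational functions over $\mathbb F_2$ in independent variables $t_a,r_{ai},r'_{ai}$, where $a\in[N]$ and $i\in[M]$. Define
\[
Q(z)=\prod_a(z-t_a)=\sum_{j=0}^Ne_jz^j,\qquad Q_a(z)=\prod_i(z-r_{ai})(z-r'_{ai}).
\]
Let $E$ be the space of polynomials over $K$ of degree less than $M$, with the forms
\[
\langle p,q\rangle_a=\sum_i\frac{p(r_{ai})q(r_{ai})}{\dot Q_a(r_{ai})},
\]
where the dot denotes the derivative. Let $H=E^{\otimes N}$, viewed as a space of polynomials in $N$ variables, with the product form $\langle\cdot,\cdot\rangle$. Throughout, $B$ ranges over subsets of $\{0,\dots,N\}$ with $|B|\equiv d\pmod 2$, and $e_B=\prod_{j\in B}e_j$.

\stm{Lemma 2}{($i$) The form $\langle\cdot,\cdot\rangle_a$ is unchanged if every $r_{ai}$ in its definition is replaced by $r'_{ai}$. ($ii$) If $h_B\in H$ and $\sum_Be_B\langle h_B,h_B\rangle=0$, then every $h_B$ is zero.}

\prf By Lagrange interpolation, the sum of $pq/\dot Q_a$ over all $2M$ roots of $Q_a$ is zero, because $\deg(pq)\leq2M-2$. This gives ($i$).

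The non-leading coefficients of $Q,Q_1,\dots,Q_N$ are algebraically independent, and $K$ is a finite separable extension of the field they generate. Their squarefree monomials therefore form a basis of $K$ over its subfield $K^2$ of squares. The $e_B$ are distinct members of this basis, since $e_N=1$ and parity determines whether $N\in B$.

In characteristic two, $\dot Q_a(z)=\sum_{j<M}o_{aj}z^{2j}$, where the $o_{aj}$ are the odd-degree coefficients of $Q_a$. The matrix $(r_{ai}^{2j})_{i,j}$ is invertible over $K^2$, and $1/x=x/x^2$. So the elements $1/\dot Q_a(r_{ai})$, $i\in[M]$, form a $K^2$-basis of the span of the $o_{aj}$. With $\lambda_{\mathbf i}=\prod_a1/\dot Q_a(r_{ai_a})$, it follows that the products $e_B\lambda_{\mathbf i}$ are linearly independent over $K^2$. Now
\[
\sum_Be_B\langle h_B,h_B\rangle=\sum_{B,\mathbf i}e_B\lambda_{\mathbf i}\,h_B(r_{1i_1},\dots,r_{Ni_N})^2 .
\]
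If this is zero, each $h_B$ vanishes on a grid with $M$ points in every coordinate, and so $h_B=0$.\eop

Part ($i$) is the coupling of the two populations: each of them indexes an orthogonal basis for the same form.

\subsection*{A.2. A space of polynomials counted by runs}

Let $k=\lceil d/2\rceil$ and $k'=\lfloor d/2\rfloor$, and let
\[
f(z)=f_0+\dots+f_kz^k,\qquad g(z)=g_0+\dots+g_{k'}z^{k'}
\]
have indeterminate coefficients. Let $\cP$ be the polynomial ring over $K$ in these $d+2$ coefficients. Write $\cP_j$ for its part of total degree $j$, and $\cP_{i,j}$ for its part of degree $i$ in $f$ and $j$ in $g$. The resultant $\Res=\Res(f,g)$ lies in $\cP_{k',k}$. Define
\[
s=\prod_af(t_a)g(t_a)\in\cP_{N,N},\qquad
\gamma=\begin{cases}f_0\,g_{k'}\,\Res,& d\mbox{ even},\\ f_0\,f_k\,\Res,& d\mbox{ odd}.\end{cases}
\]
In both cases $\gamma\in\cP_{k+1,k'+1}$.

For a polynomial in variables $\mathbf z$, the Cartier operator is
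\[
C\Big(\sum_\alpha h_\alpha\mathbf z^\alpha\Big)=\sum_\alpha h_{2\alpha+\mathbf 1}^{1/2}\,\mathbf z^\alpha,\qquad \mathbf 1=(1,\dots,1).
\]
It is additive, and $C(h_1^2h_2)=h_1C(h_2)$. As an operator on top-degree differential forms it does not depend on the coordinates (Brion and Kumar, 2005, Section 1.3). That is, under a polynomial substitution with nonzero Jacobian determinant $\mathcal J$,
\begin{equation}
C_{\rm new}(h\mathcal J)=C_{\rm old}(h)\,\mathcal J. \label{jac}
\end{equation}
Since $s$ is the resultant of $Q$ and $fg$, it is a form of degree $d$ in $e_0,\dots,e_N$ whose coefficients are polynomials over $\mathbb F_2$. Hence there is a unique expansion
\[
\tau:=C(\gamma s)=\sum_Be_B^{1/2}\tau_B,\qquad\tau_B\in\cP_{n,n}.
\]
Let $\cU_d$ be the $K$-span of the $\tau_B$. These definitions also make sense for $d=0$, with $\Res=1$.

\stm{Lemma 3}{For $0\leq d\leq2n-2$, we have $\dim\cU_d\geq\nu_d+2\sum_{j<d}\nu_j$.}

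\prf Set $f_k=g_{k'}=1$. This is injective on $\cP_{n,n}$. It also commutes with $C$ on $\gamma s$: the bidegree is $(N+k+1,N+k'+1)$, so if all other exponents in a monomial are odd, those of $f_k$ and $g_{k'}$ are odd too.

Now write $f=\prod_{i\leq k}(z-x_i)$ and $g=\prod_{j\leq k'}(z-y_j)$, and let $\Delta$ denote the Vandermonde product. The Jacobian is $\Delta(x)\Delta(y)$, and $\Delta(x)\Delta(y)\Res=\Delta(x,y)$. By (\ref{jac}),
\begin{equation}
\Delta(x)\Delta(y)\,\tau=C\Big(x_1\cdots x_k\,\Delta(x,y)\prod_iQ(x_i)\prod_jQ(y_j)\Big), \label{roots}
\end{equation}
where $C$ now acts in the variables $x,y$.

We first find multiples of $\Res$ in $\cU_d$. Take $|B|=d$. The only monomial of degree $d$ in the $e_j$ that contributes to $\tau_B$ is $e_B$ itself. Its coefficient in $\prod Q(x_i)\prod Q(y_j)$ is the monomial symmetric function $m_B(x,y)$, which in characteristic two is an alternant. The $\mathbb F_2$-span of these alternants consists of all $\Delta(x,y)G$, where $G$ is a symmetric polynomial over $\mathbb F_2$ of degree at most $N-d+1$ in each variable. So (\ref{roots}) gives
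\[
\Res\cdot C(x_1\cdots x_kG)\in\cU_d
\]
for every such $G$. Let $\alpha$ be a multiset of $k$ integers in $[0,n-k']$, and $\alpha'$ a multiset of $k'$ integers in $[0,n-k]$. Then $G=m_{(2\alpha,\,2\alpha'+1)}(x,y)$ is allowed. The operator $C$ retains those monomials of $G$ that are even in every $x_i$ and odd in every $y_j$, so
\[
C(x_1\cdots x_kG)=m_\alpha(x)\,m_{\alpha'}(y).
\]
Thus $\cU_d$ contains
\[
\delta_d=\binom{n+k-k'}{k}\binom{n-k+k'}{k'}
\]
linearly independent multiples of $\Res$. Since $\delta_0=1=\nu_0$ and $\delta_1=n+1=\nu_1+2\nu_0$, the lemma holds for $d\leq1$.

For $d\geq2$, substitute $x_k=y_{k'}=0$. This kills $\Res$. The factors inside $C$ in (\ref{roots}) that involve $x_k$ or $y_{k'}$ have product
\[
x_k(x_k+y_{k'})W(x_k)W(y_{k'}),\qquad W(z)=Q(z)\prod_{i<k}(z-x_i)\prod_{j<k'}(z-y_j).
\]
The coefficient of $x_ky_{k'}$ in it is $W(0)^2$. On the left of (\ref{roots}), the substitution gives the two smaller Vandermonde products times $W(0)/e_0$. Hence $\tau$ becomes $e_0$ times the polynomial $\tau$ for dimension $d-2$. The substitution therefore maps $\cU_d$ onto $\cU_{d-2}$, and
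\[
\dim\cU_d\geq\delta_d+\dim\cU_{d-2}.
\]
By Pascal's rule, $\nu_d+2\nu_{d-1}+\nu_{d-2}$ equals $\binom nk^2$ for even $d$ and $\binom{n+1}{k}\binom{n-1}{k-1}$ for odd $d$. In both cases it equals $\delta_d$, and the lemma follows by induction.\eop

\subsection*{A.3. A Borsuk--Ulam lemma}

In characteristic two, $x\mapsto\beta(x,x)$ is additive for every symmetric bilinear $\beta$. On sheaves it therefore induces a map in cohomology, which we write as $G\mapsto\beta(G,G)$.

\stm{Lemma 4}{Let $\Gamma$ be a projective scheme of dimension $d$ over $K$. Suppose we are given coherent sheaves $\cM_\sigma$ for $\sigma\in\Sigma$, compatible maps $\cM_\sigma\to\cM_\rho$ for $\sigma\subset\rho$, and bilinear pairings $\beta:\cM_\sigma\times\cM_{-\sigma}\to\cO_\Gamma$ that are compatible with these maps and satisfy $\beta(x,y)=\beta(y,x)$. Assume $H^j(\cM_\sigma)=0$ for all $\sigma$ and $0<j<d$. If $G\in H^d(\cM_\emptyset)$ maps to zero in $H^d(\cM_\sigma)$ for every $\sigma\neq\emptyset$, then $\beta(G,G)=0$ in $H^d(\cO_\Gamma)$.}

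\prf Cover $\Gamma$ by affine open sets $\Gamma_0,\dots,\Gamma_d$. For $S\subset\{0,\dots,d\}$ put $\Gamma^S=\bigcap_{j\notin S}\Gamma_j$, the empty intersection being $\Gamma$. Index the augmented \v Cech complex as
\[
C_p(\sigma)=\bigoplus_{|S|=p}\cM_\sigma(\Gamma^S),\qquad(\delta\psi)_S=\sum_{j\notin S}\psi_{S\cup\{j\}},\qquad0\leq p\leq d+1.
\]
It is exact at every $p\geq1$, and its homology at $p=0$ is $H^d(\cM_\sigma)$. Let $\psi(\emptyset)\in C_0(\emptyset)$ represent $G$. By induction on $|\sigma|$, choose $\psi(\sigma)\in C_{|\sigma|}(\sigma)$ with
\begin{equation}
\delta\psi(\sigma)=\sum_{v\in\sigma}\psi(\sigma\setminus v). \label{zig}
\end{equation}
For a vertex this is possible by the hypothesis on $G$. For larger $\sigma$ the right side is a cycle, and exactness applies.

Fix a $K$-linear functional $\varepsilon$ on $H^d(\cO_\Gamma)$. We view it as a functional on $\cO(\Gamma^\emptyset)$ that vanishes on the image of each $\cO(\Gamma^{\{j\}})$. Put $\kappa=\varepsilon\beta(G,G)$. We must show that $\kappa=0$.

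Let $\Sigma'$ be the simplicial complex of pairs $(\sigma,\sigma')$ with $\sigma\cup(-\sigma')\in\Sigma$. Let $\Diamond$ be the complex of pairs $(S,S')$ of disjoint subsets of $\{0,\dots,d\}$, which is a $d$-sphere. Both carry the involution that swaps the two entries. On augmented chains with coefficients in $K$, define
\[
\Psi(\sigma,\sigma')=\sum_{|S|=|\sigma|,\ |S'|=|\sigma'|}\varepsilon\beta\big(\psi(\sigma)_S,\psi(\sigma')_{S'}\big)\,(S,S'),
\]
using the pairing at $\sigma\cup(-\sigma')$. If $j\in S\cap S'$, the function to which $\varepsilon$ is applied extends to $\Gamma^{\{j\}}$, so that term vanishes. Thus $\Psi$ takes values in the chains of $\Diamond$. It is a chain map by (\ref{zig}), it is equivariant by the symmetry of $\beta$, and it multiplies the empty simplex by $\kappa$.

The antipodal map acts freely on the nonempty simplices of $\Sigma$. So there is an equivariant chain map $\chi$ from $\Sigma$ to $\Sigma'$ that fixes the empty simplex and carries each $\rho$ into the full simplex $(\rho,-\rho)$. The chain map $\chi_0(\rho)=(\rho,\emptyset)$ has the same acyclic carrier, so it is chain homotopic to $\chi$. Now $\Psi\chi_0$ takes values in a single closed simplex of $\Diamond$, and $\Diamond$ has no $(d+1)$-chains. Hence $\Psi\chi$ kills every $d$-cycle of $\Sigma$.

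It remains to apply the odd mapping argument. Let $\mathsf T$ be the identity plus the involution, so that $\mathsf T^2=0$. Choose $p$-chains $x_p$ in $\Sigma$, $0\leq p\leq d$, with $x_0$ a vertex and $\partial x_p=\mathsf Tx_{p-1}$. Choose $y_p$ in $\Diamond$ in the same way, taking the standard hemispheres, so that $\mathsf Ty_d$ is the fundamental cycle $[\Diamond]$. Then $z_p=\Psi\chi x_p+\kappa y_p$ satisfies $\partial z_0=0$ and $\partial z_p=\mathsf Tz_{p-1}$.

Starting from $w_0=0$, we can solve $\partial w_{p+1}=z_p+\mathsf Tw_p$ for $p<d$, since each right side is a cycle. The $d$-cycle $z_d+\mathsf Tw_d$ is a multiple of $[\Diamond]$, so it is killed by $\mathsf T$. As $\mathsf Tx_d$ is a $d$-cycle,
\[
0=\mathsf Tz_d=\Psi\chi(\mathsf Tx_d)+\kappa[\Diamond]=\kappa[\Diamond].
\]
Therefore $\kappa=0$.\eop

\subsection*{A.4. The variety}

Let $\PP=\mathrm{Proj}\,\cP=\PP^{d+1}$. Let $V\subset\PP\times(\PP^1)^N$ be defined by
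\[
f(t_a)v_a=g(t_a)u_a,\qquad a\in[N],
\]
where $(u_a:v_a)$ are coordinates on the $a$th line. Let $\pi:V\to\PP$ be the projection. Write $\cO(1)$ and $\cL_a$ for the pullbacks of the hyperplane bundles of $\PP$ and of the $a$th line. Put $\cL_T=\bigotimes_{a\in T}\cL_a$ and $\cL=\cL_{[N]}$. On $V$ there are sections $c_a$ of $\cO(1)\otimes\cL_a^{-1}$ with
\[
f(t_a)=c_au_a,\qquad g(t_a)=c_av_a.
\]
Put $c=\prod_ac_a$.

\stm{Lemma 5}{($i$) $V$ is an integral complete intersection of dimension $d+1$, with dualizing sheaf $\omega=\cO(N-d-2)\otimes\cL^{-1}$.

\noindent($ii$) $\gamma=c\tilde\gamma$ for a nonzero section $\tilde\gamma$ of $\omega^{-1}$.

\noindent($iii$) If $\cN=\cL_T$ or $\cN=\cL_T^{-1}$, then $H^j(V,\cN)=H^j(V,\omega\otimes\cN)=0$ for $0<j\leq d$. The space $H^0(V,\cL_T)$ is spanned by the products of one of $u_a,v_a$ for each $a\in T$, and $H^0(V,\cL_T^{-1})=0$ if $T\neq\emptyset$.

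\noindent($iv$) The map $c\,\pi^*:H^{d+1}(\PP,\cO(-d-2))\to H^{d+1}(V,\omega)$ is an isomorphism.}

\prf ($i$) For a point of $\PP$, let $T=\{a:f(t_a)=g(t_a)=0\}$. Then $|T|\leq k$, and the fibre of $\pi$ is $(\PP^1)^{|T|}$. The part of $V$ with a given $T\neq\emptyset$ has dimension at most $k+\max(k'+1-|T|,0)\leq d$. Where $T=\emptyset$, the map $\pi$ is an isomorphism. Every component of $V$ has dimension at least $d+1$, so $V$ is an irreducible complete intersection of that dimension. It is Cohen--Macaulay and generically reduced, hence integral. Adjunction gives $\omega$.

($ii$) Let $T'\subset[N]$ have $d$ elements. The Vandermonde determinant of $(t_a)_{a\in T'}$ times $\Res$ is the determinant with rows
\[
\big(f(t_a),\dots,t_a^{k'-1}f(t_a),\ g(t_a),\dots,t_a^{k-1}g(t_a)\big),\qquad a\in T'.
\]
So $\prod_{a\in T'}c_a$ divides $\Res$ on $V$. At most $k\leq d$ of the $c_a$ vanish at any point. Hence $\gamma/c$ is a regular section of $\cO(d+2-N)\otimes\cL=\omega^{-1}$.

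($iii$) The Koszul resolution of $\cO_V$ on $\PP\times(\PP^1)^N$ has the terms $\cO(-|U|)\otimes\cL_U^{-1}$, $U\subset[N]$, in degree $-|U|$. A line bundle of degree $-1$ on one of the lines has no cohomology.

After twisting by $\cL_T$, only the terms with $U\subset T$ contribute. The term $U=\emptyset$ contributes the stated products in degree zero. A nonempty $U$ contributes only if $|U|\geq d+2$, and then in total degree $d+1-|U|<0$. After twisting by $\cL_T^{-1}$ with $T\neq\emptyset$, only $U=T$ contributes, in total degree $d+1$. This proves the claims for $\cN$, and Serre duality gives those for $\omega\otimes\cN$.

($iv$) Both spaces have dimension one, since $H^0(\cO_V)=K$. Take a $K$-point $x$ of $V$ with $c(x)\neq0$. The map $\mathrm{Ext}^{d+1}(K(x),\omega)\to H^{d+1}(V,\omega)$ is dual to evaluation at $x$, so it is onto. It factors through the local cohomology group $H^{d+1}_x(\omega)$. Since $\pi$ is an isomorphism over a neighbourhood of $\pi(x)$, the map $c\,\pi^*$ is an isomorphism on local cohomology at this point. So the global map is onto.\eop

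\subsection*{A.5. The dimension count}

For $A\subset[N]$ put $\mu_A=\prod_{a\in A}f(t_a)\prod_{a\notin A}g(t_a)$. Let $r(A,\mathbf i)\in K^N$ have $a$th coordinate $r_{ai_a}$ if $a\in A$, and $r'_{ai_a}$ otherwise.

\stm{Lemma 6}{Let $\Lambda:\cP_{n,n}\to H$ be $K$-linear. Suppose that

\noindent($a$) $\Lambda(\mu_A)$ vanishes at $r(A,\mathbf i)$ for every separable $(A,\mathbf i)$ with $|A|=n$;

\noindent($b$) $\Lambda$ vanishes on $\gamma\,\cP_{n-k-1,\,n-k'-1}$.

\noindent Then $\Lambda$ vanishes on $\cU_d$.}

\prf {\em Step 1: the sheaves.} Fix $\sigma\in\Sigma$ and $a\in[N]$. Let $E_I\subset E$ consist of the polynomials vanishing at $r_{ai}$ for all $i\in I(\sigma)$. Let $E_J$ consist of those vanishing at $r'_{ai}$ for all $i\in J(\sigma)$. On the $a$th line define
\[
\cM_{a\sigma}=E\otimes\cL_a^{-1}+E_J\otimes u_a^{-1}\cO+E_I\otimes v_a^{-1}\cO,
\]
a sum inside the sheaf of rational sections of $E\otimes\cL_a^{-1}$. These vector bundles increase with $\sigma$. Let $\cM_\sigma$ be the tensor product over $a$ of their pullbacks to $V$. Then $\cM_\emptyset=H\otimes\cL^{-1}$.

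The pairing $u_av_a\langle\cdot,\cdot\rangle_a$ is regular on $\cM_{a\sigma}\times\cM_{a,-\sigma}$. A pole could come only from pairing two terms with $u_a^{-1}$, or two terms with $v_a^{-1}$. But by (\ref{cover}) and Lemma 2($i$), the spaces $E_J$ for $\sigma$ and $-\sigma$ are orthogonal, and so are the spaces $E_I$. The product over $a$ gives compatible symmetric pairings $\beta:\cM_\sigma\times\cM_{-\sigma}\to\cO_V$.

Choose a basis of $E$ that contains bases of both $E_I$ and $E_J$. It splits $\cM_{a\sigma}$ into line bundles. A basis vector gives a summand isomorphic to $\cL_a$, $\cO$ or $\cL_a^{-1}$, according as it lies in both, one or neither of the two subspaces. By interpolation, $E_I\cap E_J=0$ if $|I(\sigma)|+|J(\sigma)|\geq M$, and $E_I+E_J=E$ otherwise. This alternative does not depend on $a$, which is where identical distribution within each sample is used. Consequently
\begin{equation}
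\cM_\sigma\mbox{ is a direct sum of bundles of the form }\cL_T^{-1}\mbox{ or }\cL_T. \label{split}
\end{equation}

We also need the homomorphisms $\cM_\sigma\to\cO_V$. Let $p^*$ be the coordinate functional of a basis vector $p$. If $p\notin E_I$, then $p^*$ vanishes on $E_I$, so it is a combination of evaluations at the $r_{ai}$ with $i\in I(\sigma)$. The analogous statement holds for $E_J$. By (\ref{split}) and Lemma 5($iii$), $\mathrm{Hom}(\cM_\sigma,\cO_V)$ is spanned by products over $a$ of maps $u_ap^*$ with $p\notin E_I$, or $v_ap^*$ with $p\notin E_J$. So for $\sigma\neq\emptyset$, every homomorphism restricts on $\cM_\emptyset$ to a combination of the maps
\begin{equation}
\prod_{a\in A}u_a\prod_{a\notin A}v_a\cdot\big(\mbox{evaluation at }r(A,\mathbf i)\big),\qquad(A,\mathbf i)\mbox{ separable}. \label{homs}
\end{equation}

{\em Step 2: the cohomology class.} Extend $\Lambda$ to $\cP_N$ by zero on the other bidegrees. Then ($a$) holds for sets $A$ of every size, and $\Lambda$ vanishes on $\gamma\,\cP_{N-d-2}$. Write $\mathbf z$ for the $d+2$ variables of $\cP$, and identify $\Lambda$ with the \v Cech class
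\[
\sum_{|\alpha|=N}\Lambda(\mathbf z^\alpha)\,\mathbf z^{-\alpha-\mathbf 1}\ \in\ H\otimes H^{d+1}(\PP,\cO(-N-d-2)).
\]
Under this identification $\gamma\Lambda=0$, and $h\Lambda=\Lambda(h)\mathbf z^{-\mathbf 1}$ for $h\in\cP_N$. Put
\[
F=c^2\pi^*\Lambda\ \in\ H^{d+1}(V,\omega\otimes\cM_\emptyset).
\]
The map (\ref{homs}) sends $F$ to $c\,\pi^*(\mu_A\Lambda)$ evaluated at $r(A,\mathbf i)$, which is zero by ($a$). By Serre duality, $F$ maps to zero in $H^{d+1}(V,\omega\otimes\cM_\sigma)$ for every $\sigma\neq\emptyset$. Also $\tilde\gamma F=c\,\pi^*(\gamma\Lambda)=0$.

Let $\Gamma$ be the zero scheme of $\tilde\gamma$, which has dimension $d$. Consider
\begin{equation}
0\longrightarrow\omega\otimes\cM_\sigma\stackrel{\tilde\gamma}{\longrightarrow}\cM_\sigma\longrightarrow\cM_\sigma|_\Gamma\longrightarrow0. \label{ses}
\end{equation}
By (\ref{split}) and Lemma 5($iii$), we have $H^j(\Gamma,\cM_\sigma)=0$ for $0<j<d$, and the connecting map $\partial:H^d(\Gamma,\cM_\sigma)\to H^{d+1}(V,\omega\otimes\cM_\sigma)$ is injective. Since $\tilde\gamma F=0$, we can write $F=\partial G$ with $G\in H^d(\Gamma,\cM_\emptyset)$. By injectivity, $G$ maps to zero in $H^d(\Gamma,\cM_\sigma)$ for every $\sigma\neq\emptyset$. Lemma 4 now gives $\beta(G,G)=0$.

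{\em Step 3: evaluation.} The additive maps $x\mapsto\tilde\gamma\beta(x,x)$ on the first term and $x\mapsto\beta(x,x)$ on the other two define a morphism from (\ref{ses}), with $\sigma=\emptyset$, to the sequence $0\to\omega\to\cO_V\to\cO_\Gamma\to0$. Hence
\[
0=\partial\beta(G,G)=\tilde\gamma\beta(F,F)=c\,\pi^*\big(\gamma s\langle\Lambda,\Lambda\rangle\big),
\]
where we used $\gamma=c\tilde\gamma$ and $s=c^2\prod_au_av_a$. By Lemma 5($iv$), the coefficient of $\mathbf z^{-\mathbf 1}$ in
\[
\gamma s\sum_\alpha\big\langle\Lambda(\mathbf z^\alpha),\Lambda(\mathbf z^\alpha)\big\rangle\,\mathbf z^{-2(\alpha+\mathbf 1)}
\]
is zero. By the definition of $\tau$, the coefficient of $\mathbf z^{2\alpha+\mathbf 1}$ in $\gamma s$ is $\sum_Be_B\tau_{B,\alpha}^2$, where $\tau_B=\sum_\alpha\tau_{B,\alpha}\mathbf z^\alpha$. Therefore
\[
\sum_Be_B\big\langle\Lambda(\tau_B),\Lambda(\tau_B)\big\rangle=0.
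\]
Lemma 2($ii$) gives $\Lambda(\tau_B)=0$ for all $B$.\eop

\noindent{\em Proof of Theorem 1.} In Lemma 6, condition ($a$) consists of $\binom NnM^Np_0$ linear equations on $\Lambda$. Condition ($b$) consists of $\nu_dM^N$ equations, because $\dim H=M^N$ and
\[
\dim\cP_{n-k-1,\,n-k'-1}=\binom{n-1}{k}\binom{n-1}{k'}=\nu_d.
\]
By Lemma 6, all solutions lie in a subspace of codimension $M^N\dim\cU_d$. With Lemma 3, this gives
\[
\binom{2n}{n}p_0+\nu_d\ \geq\ \dim\cU_d\ \geq\ \nu_d+2\sum_{j<d}\nu_j.
\]
By (\ref{bound}), $p_0\geq P(R_n\leq d+1)$.\eop

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Adiprasito, K.A., Katz, E., Oba, R., Papadakis, S.A., Petrotou, V. (2026). Frobenius identities for the volume map on Cohen--Macaulay rings. arXiv:2605.02479.
\item Balko, M. (2026). Proof of the Harary--Hill conjecture: an exposition. arXiv:2610.34444.
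\item Brion, M., Kumar, S. (2005). {\em Frobenius Splitting Methods in Geometry and Representation Theory}. Birkh\"auser, Boston.
\item Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Trans. Electron. Comput.} 14, 326--334.
\item Hartshorne, R. (1977). {\em Algebraic Geometry}. Springer, New York.
\item Hayakawa, S., Lyons, T., Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. {\em Probab. Theory Related Fields} 185, 705--746.
\item Jing, B.Y. (1995). Two-sample empirical likelihood method. {\em Statist. Probab. Lett.} 24, 315--319.
\item Karu, K., Xiao, E. (2023). On the anisotropy theorem of Papadakis and Petrotou. {\em Algebr. Comb.} 6, 1313--1330.
\item Kuchelmeister, F. (2024). On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.
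\item Liu, Y., Zou, C., Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. {\em Statist. Probab. Lett.} 78, 548--556.
\item Matou\v sek, J. (2003). {\em Using the Borsuk--Ulam Theorem}. Springer, Berlin.
\item OpenAI (2026). The crossing number of complete graphs. Preprint, github.com/openai/math.
\item Owen, A.B. (2001). {\em Empirical Likelihood}. Chapman and Hall, London.
\item Papadakis, S.A., Petrotou, V. (2020). The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.
\item Rogers, L.C.G. (1978). The probability that two samples in the plane will have disjoint convex hulls. {\em J. Appl. Probab.} 15, 790--802.
\item Sharir, M., Welzl, E. (2003). Balanced lines, halving triangles, and the generalized lower bound theorem. In {\em Discrete and Computational Geometry: The Goodman--Pollack Festschrift}, Springer, 789--797.
\item Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. {\em Ann. Statist.} 32, 1215--1221.
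\item Wagner, U., Welzl, E. (2001). A continuous analogue of the upper bound theorem. {\em Discrete Comput. Geom.} 26, 205--219.
\item Wald, A., Wolfowitz, J. (1940). On a test whether two samples are from the same population. {\em Ann. Math. Statist.} 11, 147--162.
\item Wendel, J.G. (1962). A problem in geometric probability. {\em Math. Scand.} 11, 109--111.
\item Wu, F., Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
\end{list}}

\end{document}
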